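# A short self-contained proof of the Delaunay solution to the minimum variance problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Ω be a finite set that affinely spans $\mathbb{R}^n$, and fix a mean in its convex hull. Strang showed that the distributions on Ω with that mean and least total variance are the convex combinations of the barycentric distributions of the simplices that contain the mean and are inscribed in one empty sphere. We give a short proof of the whole theorem, including the existence of the sphere, with no general position assumption. It consists of one identity and one induction, each used twice. It does not assume optimality conditions, duality, polytope theory, or the existence of Delaunay triangulations.

**Key words.** total variance, Delaunay simplex, barycentric coordinates, elementary proof

**AMS subject classifications.** 52B55, 60E15, 90C05

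## 1. Introduction.

This note concerns the total variance case of a problem posed in [11].

**The minimum variance problem (MVP).** *Given a finite set $\Omega\subset\mathbb{R}^n$ and a point $\bar x\in\operatorname{conv}(\Omega)$, find all probability distributions $p$ on Ω with mean $\bar x$ whose covariance has the least possible trace.*

The problem arises in moment closure for reaction networks, where one needs to know how small a variance the state space allows. Strang's main theorem [11, Theorem 2.3] describes all of its solutions. A proof has three tasks:

1. *Existence:* some Delaunay simplex contains $\bar x$.
2. *Optimality:* the solutions are the distributions with mean $\bar x$ that are supported on the circumsphere of that simplex.
3. *Decomposition:* every solution is a mixture of solutions supported on simplices.

In [11] these rest, respectively, on the existence of Delaunay triangulations, the Karush–Kuhn–Tucker (KKT) conditions, and the vertex description of polytopes.

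Parts of the theorem appear elsewhere. The optimality of a Delaunay simplex goes back to Rajan [10]. It is usually explained by lifting Ω to a paraboloid and taking the lower convex hull (see [4], [7]). Pagès and Wilbertz [9] prove it by linear programming duality, and give a converse for nondegenerate optimal bases. Mueller, Murphy, and Tasissa [8] compute directly with distances to the circumcenter, also for cospherical points. That computation is the simplest treatment of optimality that we know, and we keep it. However, it starts from an empty sphere and does not produce one.

Our simplification is that existence needs no tools beyond those of the other two tasks. Decomposition is a short induction (see Lemma 2.1), which also shows that some simplex is optimal. The circumcenter computation, read backwards, then shows that this simplex is Delaunay when $\bar x$ is generic, and the remaining means follow by taking a closure (see Theorem 2.2).

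The individual devices are classical. The induction is Carathéodory's elimination step [1], run in both directions. Moving the data to avoid degeneracy is an idea of Charnes [2], which Forsgren [5] and Forsgren and Wright [6] use to give elementary proofs of the optimality conditions for linear programs. Our contribution is the arrangement of these devices into a complete proof of about a page, which is contained in section 2. Section 3 gives examples, and section 4 compares the proof with earlier ones.

## 2. Results.

Assume that Ω affinely spans $\mathbb{R}^n$. This loses nothing, since otherwise we can take simplices and spheres inside the affine hull of Ω. A distribution on Ω is *feasible* if its mean is $\bar x$, and is *supported on* $A$ if it vanishes outside $A$. The cost of a feasible distribution is the linear function

$$f(p)=\sum_{x\in\Omega}p(x)\,\|x-\bar x\|^2 .$$

A *simplex* is a set $T$ of $n+1$ affinely independent points of Ω. We say that $T$ *contains* $y$ if $y\in\operatorname{conv}(T)$. Let $\psi_T(y,x)$, $x\in T$, be the barycentric coordinates of $y$, and put $\psi_T(y,x)=0$ for $x\in\Omega\setminus T$. If $T$ contains $\bar x$, then by affine independence

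$$p_T=\psi_T(\bar x,\cdot)$$

is the only feasible distribution supported on $T$.

**LEMMA 2.1 (splitting).** *Let $A\subseteq\Omega$ affinely span $\mathbb{R}^n$. Every feasible $p$ supported on $A$ is a convex combination of the distributions $p_T$, where $T\subseteq A$ ranges over the simplices containing $\bar x$.*

*Proof.* Induct on $|A|$. If $|A|=n+1$, then $p=p_A$. Otherwise there is an affine dependence, that is, a nonzero function $d$ supported on $A$ with $\sum_x d(x)=0$ and $\sum_x d(x)x=0$. Since $d$ takes both signs, the nonnegative functions on the line $p+td$ form a bounded closed segment, possibly a single point. This segment contains $p$ and consists of feasible distributions.

Each endpoint vanishes at some $z$ with $d(z)\neq0$. The set $A\setminus\{z\}$ still spans, because $d$ expresses $z$ as an affine combination of its points. So the claim holds for both endpoints by induction, and hence for $p$. ∎

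### 2.1. The solution space for total variance.

Let $C(T)$ be the circumsphere of a simplex $T$, with center $c$ and radius $r$, and put

$$Q_T(x)=\|x-c\|^2-r^2 .$$

**Delaunay simplex.** *A simplex $T$ is Delaunay if no point of Ω lies strictly inside $C(T)$, that is, if $Q_T\ge0$ on Ω.*

On a triangulation, the *tent function* $\psi(\cdot,x)$ is affine on each simplex, equals one at the node $x$, and equals zero at the other nodes.

**THEOREM 2.2 (solution space [11, Theorem 2.3]).** *Let Ω be a finite set that affinely spans $\mathbb{R}^n$, and let $\bar x\in\operatorname{conv}(\Omega)$.*

(i) *Some Delaunay simplex contains $\bar x$.*

*Let $S$ be any such simplex, and let $R=C(S)\cap\Omega$.*

(ii) *A feasible distribution solves the MVP if and only if it is supported on $R$.*

(iii) *For each simplex $T\subseteq R$ containing $\bar x$, including $T=S$, the unique solution supported on $T$ is $p_T$. On any Delaunay triangulation that includes $T$, it is given by $p_T(x)=\psi(\bar x,x)$.*

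(iv) *The solutions of the MVP are exactly the convex combinations of these $p_T$.*

*Proof.* Let $S$ be any simplex containing $\bar x$, Delaunay or not, and let $p$ be feasible. Expand $Q_S$ about $\bar x$. The linear term has mean zero, so

$$\sum_x p(x)Q_S(x)=f(p)+Q_S(\bar x). \tag{2.1}$$

For $p=p_S$ the left side is zero, because $Q_S$ vanishes on $S$. Subtracting this case gives

$$f(p)-f(p_S)=\sum_x p(x)Q_S(x). \tag{2.2}$$

(i) Suppose first that $\bar x$ lies on the boundary of no simplex. A feasible distribution exists, so by Lemma 2.1 with $A=\Omega$ some simplex contains $\bar x$. Among these simplices choose $S$ with $f(p_S)$ least. By the same lemma and the linearity of $f$, the distribution $p_S$ is a solution.

Let $z\in\Omega$, and let $\delta_z$ be the unit mass at $z$. Since $\bar x$ is interior to $\operatorname{conv}(S)$, we can write $\bar x=\epsilon z+(1-\epsilon)y$ with $y\in\operatorname{conv}(S)$ and $0<\epsilon<1$. Then $p=\epsilon\delta_z+(1-\epsilon)\psi_S(y,\cdot)$ is feasible, and (2.2) gives

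$$0\le f(p)-f(p_S)=\epsilon\,Q_S(z).$$

So $S$ is Delaunay.

Thus the convex hulls of the Delaunay simplices cover all points of $\operatorname{conv}(\Omega)$ outside finitely many hyperplanes. These points are dense in $\operatorname{conv}(\Omega)$, since it is convex with nonempty interior. A finite union of closed sets is closed, so the hulls cover all of $\operatorname{conv}(\Omega)$.

(ii) Now let $S$ be any Delaunay simplex containing $\bar x$. Then $Q_S$ is zero on $R$ and positive on $\Omega\setminus R$. By (2.2), $f(p)\ge f(p_S)$, with equality exactly when $p$ is supported on $R$.

(iii) The only feasible distribution supported on $T$ is $p_T$, and it is a solution by (ii). The functions $\psi(\cdot,x)$ and $\psi_T(\cdot,x)$ are affine on $\operatorname{conv}(T)$ and agree at its vertices, so they agree at $\bar x$.

(iv) A convex combination of these $p_T$ is feasible and supported on $R$, so it is a solution by (ii). The converse follows from (ii) and Lemma 2.1 with $A=R$, which spans because $S\subseteq R$. ∎

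The phrase "with support $S$" in [11] must be read as "supported on $S$," since some weights vanish when $\bar x$ lies on a facet. Admitting lower-dimensional simplices in $R$ changes nothing: each one containing $\bar x$ supports exactly one feasible distribution, which is a solution by (ii). The proof never needs a triangulation. For completeness, Appendix A shows that every Delaunay simplex does belong to one.

**COROLLARY 2.3.** *In the setting of Theorem 2.2, the least total variance is $-Q_S(\bar x)$. If no $n+2$ points of Ω lie on a sphere, then the solution is unique.*

*Proof.* For the first claim put $p=p_S$ in (2.1). For the second, note that $R=S$. ∎

## 3. Special cases.

The first two examples recover cases treated in [11, section 3]. The third explains the role of the closure in the proof of (i).

### 3.1. One dimension.

Let $a<b$ be consecutive points of $\Omega\subset\mathbb{R}$ with $a\le\bar x\le b$. For $S=\{a,b\}$ we have $Q_S(x)=(x-a)(x-b)$, which is positive on the rest of Ω. So $p_S$ is the unique solution, and its variance is $(\bar x-a)(b-\bar x)$.

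### 3.2. Integer lattice.

Let Ω be finite with $\{0,1\}^n\subseteq\Omega\subset\mathbb{Z}^n$, and let $\bar x\in[0,1]^n$. By Lemma 2.1, some simplex $S\subseteq\{0,1\}^n$ contains $\bar x$. Its circumsphere is that of the cube, so $Q_S(x)=\sum_j x_j(x_j-1)$. This is positive at every integer point outside the cube. Hence the solutions are the feasible distributions supported on $\{0,1\}^n$, and the least total variance is $\sum_j\bar x_j(1-\bar x_j)$.

### 3.3. A mean on a facet.

Let $\Omega=\{(\pm1,0),(0,1),(0,2)\}$ and $\bar x=(0,0)$. There is only one feasible distribution, so $p_T$ is a solution for $T=\{(\pm1,0),(0,2)\}$. Yet $T$ is not Delaunay, since $(0,1)$ lies in its interior. Thus a simplex of least cost need not be Delaunay when $\bar x$ lies on its boundary.

## 4. Discussion.

The table lists what each task required in the earlier arguments and what it requires here.

| Task | Earlier arguments | This proof |
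|---|---|---|
| Existence | Existence of a Delaunay triangulation [11], or the facets of the lifted convex hull [4], [7] | Lemma 2.1 and (2.2), then a closure |
| Optimality | KKT conditions [11], duality [9], or the circumcenter computation [8] | The same computation, (2.2) |
| Decomposition | A polytope is the hull of its vertices, plus a description of those vertices [11] | Lemma 2.1 |

The main saving is in the first row, where a cited theorem is replaced by a second use of the other two rows. Three smaller steps also disappear.

First, the equality case of (2.2) places all solutions on one sphere at once, which replaces the argument about unions of supports in [11]. Second, Lemma 2.1 inducts on a spanning set rather than on the support of $p$. It therefore ends at full-dimensional simplices, and small supports need no separate treatment. Third, being Delaunay does not depend on $\bar x$. Degenerate means are therefore handled by the fact that simplices are closed, with no need for a perturbation by powers of $\epsilon$ as in [6].

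## Appendix A. Extending a Delaunay simplex to a triangulation.

This appendix is not used above. It combines the proof of Theorem 2.2(i) with the standard perturbation of heights (see [3]).

**PROPOSITION A.1.** *Let Ω be a finite set that affinely spans $\mathbb{R}^n$. Every Delaunay simplex $S$ belongs to a Delaunay triangulation of Ω. That is, it belongs to a family of Delaunay simplices that covers $\operatorname{conv}(\Omega)$, uses every point of Ω as a vertex, and satisfies $\operatorname{conv}(T)\cap\operatorname{conv}(T')=\operatorname{conv}(T\cap T')$ for all members $T,T'$.*

*Proof.* We may assume $\Omega\ne S$. For $h:\Omega\to\mathbb{R}$ put

$$f^h(p)=\sum_x p(x)h(x),\qquad Q^h_T(z)=h(z)-\sum_x\psi_T(z,x)h(x).$$

Then $f^h$ is linear and $Q_T^h$ vanishes on $T$. Since $\psi_T(\cdot,x)$ is affine, (2.2) holds for $f^h$ and $Q^h$. The proof of Theorem 2.2(i) used no other property of $f$ and $Q$. So the family $\mathcal{T}$ of simplices $T$ with $Q^h_T\ge0$ on Ω covers $\operatorname{conv}(\Omega)$.

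For $h(x)=\|x\|^2$ we have $Q^h_T=Q_T$, since their difference is affine and vanishes on $T$. Now take $h(x)=\|x\|^2+g(x)$, where $g=0$ on $S$ and $0<g<\eta$ on $\Omega\setminus S$. Then $Q_S^h=Q_S+g\ge0$, so $S\in\mathcal{T}$. For small $\eta$, each of the finitely many strict inequalities $Q_T(z)<0$ persists for $Q_T^h$, so every member of $\mathcal{T}$ is Delaunay.

For $z\in\Omega\setminus T$ we have $Q^h_T(z)=\sum_x d(x)h(x)$, where $d=\delta_z-\psi_T(z,\cdot)$ is an affine dependence. As $S$ is affinely independent, $d$ is not supported on $S$. Hence $Q_T^h(z)$ is a nonconstant affine function of the values of $g$ on $\Omega\setminus S$. Choose these values outside the finitely many hyperplanes on which one of these functions vanishes. Then $Q_T^h>0$ on $\Omega\setminus T$ for every $T\in\mathcal{T}$.

Suppose $T,T'\in\mathcal{T}$ both contain a point $\bar x$. By (2.2) for $f^h$, both $p_T$ and $p_{T'}$ minimize $f^h$ among feasible distributions, and every minimizer is supported on $T$. So $p_{T'}$ is supported on $T\cap T'$, and $\bar x\in\operatorname{conv}(T\cap T')$.

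Finally, take $\bar x=z\in\Omega$ and a simplex $T\in\mathcal{T}$ containing it. The only solution of the MVP is $\delta_z$, so $p_T=\delta_z$ by Theorem 2.2(iii). Thus $z$ is a vertex of $T$. ∎
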